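# Graphs That Guarantee an Open-Loop Nash Equilibrium in the Differential Graphical Game of Double-Integrator Agents with Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which graphs guarantee an open-loop Nash equilibrium in the finite-horizon consensus game of double integrators with a common input delay, when each player chooses its own positive running and terminal weights. The graph is directed, and the lead agent is reachable from every player. When the terminal cost penalizes both position and velocity, we prove that an equilibrium exists for all weights, horizons, and initial states if and only if every strongly connected component has at most two players. It is then unique. On every other graph, whenever the horizon exceeds the delay by more than $\theta_*\approx1.915$, some weights leave almost every initial state without an equilibrium. On a two-way chain of four players, this happens at every horizon longer than the delay. In contrast, if the terminal cost penalizes only position or only velocity, a unique equilibrium exists on every graph, for all weights and horizons. A three-player example illustrates the loss of equilibrium.

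## I. Introduction

Agents in a multi-agent system (MAS) may pursue a common goal, such as consensus or formation, while each pays for its own control effort. A differential graphical game (DGG) models this situation. Every agent minimizes a performance index (PI) that involves only its graph neighbors, and a Nash equilibrium serves as the control design [1]–[4]. Such a design presupposes that an equilibrium exists.

For a linear-quadratic (LQ) game with an open-loop information structure, convexity of the PIs does not ensure this. An equilibrium exists for every initial state exactly when a matrix arising from a two-point boundary-value problem (TPBVP) is invertible [5], [6]. This test needs the weights of all players. Self-interested players select their weights independently, so the designer of the network needs a guarantee that depends on the graph alone.

Equilibria have been computed for several classes of DGGs. These include single integrators with running PIs [7], [8], single integrators on directed chains [9], and double integrators whose state enters only the terminal PI [3], [4]. In the multi-issue opinion game of [10], where the weights are matrices, existence can fail. Jond [1] formulated a double-integrator DGG with input delay in which the state enters both a running PI and a terminal PI, through two separate families of scalar weights. Existence is studied there by means of optimal control problems on the edges, with one running weight and one terminal weight per edge.

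In this paper, each player in the DGG of [1] chooses its own weights, so two neighbors may value their link differently. We ask on which graphs an equilibrium exists whatever the players choose. The main contribution is a characterization of these graphs, among those in which every player can reach the lead agent. To our knowledge, the question has not been considered before. The results go beyond the works above as follows.

1. The criteria in [2], [5], [6] test one game at a time. Theorem 1 gives a necessary and sufficient condition on the graph for existence under all weights and horizons: no strongly connected component has more than two players. The graph simulated in [1] is one of the smallest that violate it.
2. The games in [3], [4], [7], [8] have a single PI of state. We show that combining two such PIs, which is the distinctive feature of [1], can destroy the equilibrium, although all weights are positive scalars, unlike in [10]. Theorem 2 locates the cause. At any fixed horizon, existence holds on all graphs and for all weights if and only if the terminal PI omits position or omits velocity.

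We analyze the $N$-player game directly. The edge problems of [1] charge the relative input of an edge in place of a player's own input, and they are not used here.

Section II collects preliminaries, and Section III defines the game. Section IV proves the two theorems, with the matrix computations placed in the appendices. Section V gives a numerical instance, and Section VI concludes.

## II. Preliminaries

### A. Matrix Facts

The Kronecker product is denoted by $\otimes$, also when the second factor is an operator. The standard basis of $\mathbb R^2$ is $e_1,e_2$. For $X,Y\in\mathbb R^{2\times2}$ with $Y$ invertible,
$$\det(Y+\sigma e_2e_2^\top X)=\det Y\,\big(1+\sigma\, e_2^\top XY^{-1}e_2\big).\tag{1}$$

We use the following theorem of Shorten and Narendra [11]. Let $A_1,A_2\in\mathbb R^{2\times2}$ be Hurwitz. There is a symmetric $P\succ0$ with $PA_k+A_k^\top P\prec0$ for $k=1,2$ if and only if neither $A_1A_2$ nor $A_1A_2^{-1}$ has a negative real eigenvalue.

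A real square matrix is a *grounded Laplacian* if its off-diagonal entries are nonpositive and its row sums are nonnegative. These matrices form a closed convex cone. By Gershgorin's theorem, their eigenvalues have nonnegative real parts. If $L$ is a grounded Laplacian and $\nu>0$, then $R=(I+\nu L)^{-1}$ is entrywise nonnegative. Moreover, $LR$ is again a grounded Laplacian, because $LR=(I-R)/\nu$ and $LR\mathbf 1=RL\mathbf 1\ge0$.

### B. Graph Theory

Let $\mathcal G$ be a directed graph without loops on $\{0,1,\dots,N\}$. Vertex $0$ is the lead agent, and the other vertices are the players. For a player $i$, an edge $i\to j$ means that $j$ belongs to the neighbor set $\mathcal N_i$. We write $i\leftrightarrow j$ when both edges are present. *Throughout the paper, every player has a directed path to $0$.*

A *component* is a strongly connected component of the subgraph induced by the players. Connected graphs with a symmetric neighbor relation, as in [1], are a special case. Their components are the connected pieces left after the lead agent is removed.

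Three families of graphs, called *patterns*, will be needed.

- The *star* has the edges $1\to0$, $1\leftrightarrow2$, and $1\leftrightarrow3$.
- The *$n$-chain* has the edges $1\to0$ and $1\leftrightarrow2\leftrightarrow\cdots\leftrightarrow n$.
- The *$n$-ring*, $n\ge3$, has the edges $1\to0$ and $1\to n\to n-1\to\cdots\to2\to1$.

We say that $\mathcal G$ *contains* a pattern if an injective map of vertices sends the pattern's players to players of $\mathcal G$ and its edges to edges of $\mathcal G$. The pattern's vertex $0$ may be sent to a player.

**Lemma 1.** If some component has at least three players, then $\mathcal G$ contains the star, the 3-chain, or a ring.

*Proof.* Every nonempty set of players has an edge leaving it, since $0$ is reachable. A simple directed cycle of at least three players, together with an edge leaving its vertex set, is a ring.

Suppose that there is no such cycle. Every edge inside a component lies on a simple cycle, so its reverse is also an edge. The large component therefore has distinct players $i\leftrightarrow j\leftrightarrow l$. An edge leaving $\{i,j,l\}$ gives the star if it starts at $j$, and the 3-chain otherwise. ∎

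## III. Differential Graphical Game

The lead agent follows a prescribed continuously differentiable trajectory $p_0$. Player $i$ has position $p_i(t)\in\mathbb R^q$ and dynamics
$$\ddot p_i(t)=u_i(t-\tau),\qquad 0\le t\le T,\tag{2}$$
where $0\le\tau<T$ and $u_i$ vanishes at negative times. We call
$$\theta=T-\tau$$
the *effective horizon*. Player $i$ selects $u_i\in L^2(0,\theta;\mathbb R^q)$ to minimize
$$\begin{aligned}J_i={}&\sum_{j\in\mathcal N_i}\omega_{ij}\Big(\gamma_1\|p_i(T)-p_j(T)\|^2+\gamma_2\|\dot p_i(T)-\dot p_j(T)\|^2\Big)\\&+\int_0^T\Big(r_i\|u_i(t-\tau)\|^2+\sum_{j\in\mathcal N_i}\mu_{ij}\big(\|p_i-p_j\|^2+\|\dot p_i-\dot p_j\|^2\big)\Big)\,dt.\end{aligned}\tag{3}$$
The weights $\mu_{ij},\omega_{ij},r_i>0$ belong to player $i$. The gains $\gamma_1,\gamma_2\ge0$ are common to all players, and $\Gamma=\mathrm{diag}(\gamma_1,\gamma_2)$. The PI of [1] corresponds to $\Gamma=I$.

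For a given initial state of the players, an open-loop Nash equilibrium is a profile $(u_1,\dots,u_N)$ in which each $u_i$ minimizes $J_i$ against the other inputs. For fixed $\Gamma$, we call $\mathcal G$ *solvable at $\theta$* if the DGG (2), (3) has a unique equilibrium for all positive weights and all initial states.

The $q$ coordinates form independent games, so we take $q=1$. Dividing $J_i$ by $r_i$, we also take $r_i=1$. The negative results below consequently hold for every $q$ and for any prescribed $r_1,\dots,r_N$.

## IV. Main Results

We first reduce existence to the nonvanishing of one determinant. We then show that this determinant changes sign on the patterns, and that it cannot vanish in the cases claimed to be solvable. In the reduction, $\mu_{ij}$ and $\omega_{ij}$ are allowed to be zero.

Let $L$ and $M$ be the $N\times N$ grounded Laplacians of the running and terminal weights. That is, $L_{ii}=\sum_{j\in\mathcal N_i}\mu_{ij}$, $L_{ij}=-\mu_{ij}$ for players $j\in\mathcal N_i$, and the other entries are zero. The matrix $M$ is built in the same way from the $\omega_{ij}$.

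For $u\in\mathcal H=L^2(0,\theta)$, put $p_u(t)=\int_0^t(t-s)u(s)\,ds$. The position $p_i(\tau+t)$ is the uncontrolled position plus $p_{u_i}(t)$. Define $E:\mathcal H\to\mathbb R^2$ and $K,F:\mathcal H\to\mathcal H$ by
$$Eu=\begin{bmatrix}p_u(\theta)\\ \dot p_u(\theta)\end{bmatrix},\qquad\langle u,Kv\rangle=\int_0^\theta(p_up_v+\dot p_u\dot p_v)\,dt,\qquad F=E^*\Gamma E.$$
The operator $K$ is compact, self-adjoint, and positive definite, and $E$ is onto. Each $J_i$ is strictly convex in $u_i$. Setting its gradient to zero shows that the equilibria are the solutions $u\in\mathcal H^N$ of
$$\mathcal Au=g,\qquad\mathcal A=I+L\otimes K+M\otimes F.\tag{4}$$
Here $g$ is linear in the initial state and $p_0$, and continuous in the weights.

The operator $I+\lambda K$ is invertible when $\operatorname{Re}\lambda\ge0$. Triangularizing $L$ thus shows that $I+L\otimes K$ is invertible. Define
$$\mathbf G=(I\otimes E)(I+L\otimes K)^{-1}(I\otimes E^*),\qquad\Delta=\det\big(I_{2N}+\mathbf G(M\otimes\Gamma)\big).\tag{5}$$
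The number $\Delta$ depends analytically on the weights, and $\Delta=1$ when $M=0$.

**Lemma 2.** The operator $\mathcal A$ is injective if and only if $\Delta\ne0$. In that case, every initial state has a unique equilibrium. If $\Delta=0$, the initial states in a proper affine subspace have infinitely many equilibria, and all others have none.

*Proof.* Write $\mathcal A=(I+L\otimes K)(I+UV)$, where $V=I\otimes E$ and $U=(I+L\otimes K)^{-1}(I\otimes E^*)(M\otimes\Gamma)$. Then $\Delta=\det(I+VU)$. Hence $\mathcal A$ is invertible if $\Delta\neq0$, and it has a nonzero kernel if $\Delta=0$.

Let $x_i=[p_i,\dot p_i]^\top$ and $A=e_1e_2^\top$. By Pontryagin's principle and convexity, the equilibria are the inputs $u_i(t-\tau)=-e_2^\top\psi_i(t)$ obtained from the TPBVP
$$\begin{gathered}\dot x_i=Ax_i-e_2e_2^\top\psi_i,\qquad\dot\psi_i=-A^\top\psi_i-\sum_{j\in\mathcal N_i}\mu_{ij}(x_i-x_j),\\ \psi_i(T)=\sum_{j\in\mathcal N_i}\omega_{ij}\Gamma\big(x_i(T)-x_j(T)\big)\end{gathered}$$
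on $[\tau,T]$, with $x_i(\tau)=e^{\tau A}x_i(0)$. Integrating backward from a terminal state $\xi\in\mathbb R^{2N}$ of the players gives $x(\tau)=H\xi+\zeta$. The square matrix $H$ does not depend on $p_0$, and $\zeta=0$ when $p_0=0$.

A nonzero element of $\ker\mathcal A$ is an equilibrium for $x(0)=0$ and $p_0=0$. Its terminal state $\xi$ satisfies $H\xi=0$. Also $\xi\ne0$, since otherwise the backward solution vanishes. So $H$ is singular when $\Delta=0$. An equilibrium then exists exactly when $x(\tau)\in\zeta+\operatorname{range}H$, and any element of $\ker\mathcal A$ may be added to it. ∎

**Lemma 3.** Suppose that $\mathcal G$ contains a pattern that has nonnegative weights with $\Delta<0$ at $\theta$. Then $\mathcal G$ has positive weights with $\Delta=0$ at $\theta$.

*Proof.* Copy the pattern's weights to $\mathcal G$, give zero weights to the other edges, and list the pattern's players first. The leading principal blocks of $L$ and $M$ are those of the pattern, and the remaining rows are zero. Thus $I+\mathbf G(M\otimes\Gamma)$ is block triangular, with the pattern's matrix and an identity on its diagonal. So $\Delta<0$ on $\mathcal G$.

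This inequality persists when all zero weights on edges are replaced by sufficiently small positive ones. Now multiply every $\omega_{ij}$ by $s\in[0,1]$. Since $\Delta=1$ at $s=0$ and $\Delta<0$ at $s=1$, it vanishes at some $s\in(0,1)$. ∎

Let $\theta_*\approx1.915$ be the positive root of $\theta=2\tanh\theta$.

**Theorem 1.** Let $\gamma_1,\gamma_2>0$, and let every player have a directed path to the lead agent.

(a) If every component has at most two players, then $\mathcal G$ is solvable at every $\theta>0$.

(b) If some component has at least three players, then for every $\theta>\theta_*$ there are positive weights for which almost every initial state has no open-loop Nash equilibrium.

In particular, $\mathcal G$ is solvable at all effective horizons if and only if every component has at most two players.

*Proof.* (a) Order the components so that $L$ and $M$ are block triangular. By Lemma 2, it suffices to show that $\mathcal A_C=I+L_C\otimes K+M_C\otimes F$ is injective for each component $C$, where $L_C$ and $M_C$ are the diagonal blocks. For a single player, $\mathcal A_C$ is positive definite.

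Let $C=\{1,2\}$. Some edge leaves $C$, so
$$L_C=\begin{bmatrix}\mu_{12}+l_1&-\mu_{12}\\-\mu_{21}&\mu_{21}+l_2\end{bmatrix},\qquad l_1,l_2\ge0,\quad l_1+l_2>0.$$
A matrix of this form has positive trace and determinant. The matrices $M_C$ and $L_C+sM_C$, $s>0$, have the same form. Hence $-L_C$ and $-M_C$ are Hurwitz, and $L_CM_C^{-1}$ has no negative eigenvalue. By the sign pattern, $L_CM_C$ has positive trace. Its determinant is also positive, so it has no negative eigenvalue either.

The Shorten–Narendra theorem now gives $P\succ0$ such that $PL_C$ and $PM_C$ have positive definite symmetric parts. (This fact about planar positive systems is known; see [12].) Since $K$ and $F$ are self-adjoint and positive semidefinite,
$$\langle u,(P\otimes I)\mathcal A_Cu\rangle\ge\langle u,(P\otimes I)u\rangle.$$
Thus $\mathcal A_C$ is injective.

(b) By Lemma 1, $\mathcal G$ contains the star, the 3-chain, or a ring. Appendix C constructs nonnegative weights with $\Delta<0$ on each of these patterns, for every $\theta>\theta_*$. Lemmas 3 and 2 finish the proof. ∎

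One may try to recover existence on all graphs by shortening the horizon or by changing the terminal gains. The next theorem shows that only the second remedy works.

**Theorem 2.** Fix any $\theta>0$ and $\gamma_1,\gamma_2\ge0$.

(a) If $\gamma_1\gamma_2=0$, then every graph is solvable at $\theta$.

(b) If $\gamma_1\gamma_2>0$, then every graph that contains the 4-chain has positive weights for which almost every initial state has no open-loop Nash equilibrium.

*Proof.* (a) The operator $F$ has rank at most one, so $F=\rho\,\phi_0\phi_0^*$ with $\rho\ge0$ and $\|\phi_0\|=1$. The compression of $K$ to $\phi_0^\perp$ has an orthonormal eigenbasis $\phi_1,\phi_2,\dots$ with eigenvalues $\nu_n>0$. Put $\nu_0=\langle\phi_0,K\phi_0\rangle$ and $\eta_n=\langle\phi_0,K\phi_n\rangle$. Evaluating the quadratic form of $K$ at $\phi_0-\sum_{n=1}^m(\eta_n/\nu_n)\phi_n$ and letting $m\to\infty$ gives
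$$\bar\nu:=\nu_0-\sum_{n\ge1}\frac{\eta_n^2}{\nu_n}\ge0.$$

Suppose that $\mathcal Au=0$, and expand $u=\sum_{n\ge0}v_n\otimes\phi_n$ with $v_n\in\mathbb R^N$. Then
$$(I+\nu_nL)v_n=-\eta_nLv_0\quad(n\ge1),\qquad(I+\nu_0L+\rho M)v_0+\sum_{n\ge1}\eta_nLv_n=0.$$
Eliminate the $v_n$ and use $\nu L^2(I+\nu L)^{-1}=L-L(I+\nu L)^{-1}$. The result is $(I+\tilde L)v_0=0$, where
$$\tilde L=\rho M+\bar\nu L+\sum_{n\ge1}\frac{\eta_n^2}{\nu_n}\,L(I+\nu_nL)^{-1}.\tag{6}$$
The series converges, because its coefficients are summable and its matrices are uniformly bounded. By Section II-A, $\tilde L$ is a grounded Laplacian. (This step is an instance of the classical subordination of Markov generators [13].) Hence $I+\tilde L$ is invertible and $v_0=0$. All $v_n$ then vanish, and Lemma 2 applies.

(b) Appendix D constructs nonnegative weights with $\Delta<0$ on the 4-chain, for every $\theta>0$. Apply Lemmas 3 and 2. ∎

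*Remark 1.* Nonexistence needs both PIs of state. Indeed, $\Delta=1$ if $M=0$. If $L=0$, then $\Delta=\det(I+M\otimes EE^*\Gamma)\ne0$, since $EE^*\Gamma$ has nonnegative eigenvalues. Nonexistence also needs nonreciprocal weights. If the two ends of every link between players use the same weights in (3), as with the edge weights of [1], then $(\mathrm{diag}(r_i)\otimes I)\mathcal A$ is self-adjoint and positive definite.

*Remark 2.* The weights with $\Delta=0$ form a null set, but their effect extends to nearby weights. Fix such weights and an initial state without an equilibrium. Since $\mathcal A-I$ is compact, $\mathcal A$ has closed range, and so $\inf_u\|\mathcal Au-g\|>0$. It follows that the total control energy of the equilibria tends to infinity as other weights approach the fixed ones. Moreover, at any profile $u$, player $i$ gains at least $\|(\mathcal Au-g)_i\|^2/\|\mathcal A_{ii}\|$ by a best response. Thus the fixed game has no $\epsilon$-Nash equilibrium for small $\epsilon>0$.

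## V. Illustrative Example

Consider the MAS simulated in [1]. Its graph is the star, and $T=8$, $\tau=0.5$, $r_i=1$, and $\Gamma=I$. We keep these data and let the players choose
$$\mu_{10}=1,\quad\mu_{21}=64,\quad\omega_{12}=1000,\quad\omega_{13}=a,\quad\omega_{31}=1,$$
with the other weights zero for the moment. Player 2 wants to stay close to player 1 throughout the horizon, while player 3 only wants to meet player 1 at the end. Player 1 tracks the lead agent and wants to finish near players 2 and 3.

At $\theta=7.5$, formula (7) of Appendix A gives, with entrywise errors below $10^{-4}$,
$$\Lambda_1\approx\begin{bmatrix}\sqrt3&-1\\-1&\sqrt3\end{bmatrix},\qquad\Lambda_{64}\approx\begin{bmatrix}8\sqrt{80}&-8\\-8&\sqrt{80}\end{bmatrix}.$$
By (12) in Appendix C, $\Delta$ has the sign of the determinant of
$$\Sigma(a)\approx\begin{bmatrix}-0.93&7.66\\-102.76&190.33\end{bmatrix}+a\begin{bmatrix}141.625&28.125\\28.125&8.5\end{bmatrix}^{-1}.$$
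The first matrix is accurate to within $0.03$ in each entry, and the second is exact. Hence $\det\Sigma(0)>600$ and $\det\Sigma(500)<-200$.

The determinant vanishes in between, at $a\approx277$, where almost every initial state has no equilibrium. A single player can thus destroy the equilibrium by adjusting one of its own weights. The sign change persists when the zero weights are made slightly positive.

## VI. Conclusion

For the double-integrator DGG with a reachable lead agent and a terminal penalty on both position and velocity, the graph guarantees an equilibrium for all weights and horizons exactly when its components have at most two players. No bound on the horizon gives such a guarantee on all graphs, whereas dropping either terminal penalty does.

Theorem 1 also classifies the graphs at each fixed $\theta>\theta_*$. For $\theta\le\theta_*$, we have not classified the graphs that have a component of three or more players and contain no 4-chain. In particular, we do not claim that $\theta_*$ is optimal. This case and player-dependent delays are left for future work.

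## Appendix A. Closed Form of $\Lambda_\lambda$

For $\lambda\ge0$, define the symmetric positive definite $2\times2$ matrices
$$G_\lambda=E(I+\lambda K)^{-1}E^*,\qquad\Lambda_\lambda=G_\lambda^{-1}.$$
In particular,
$$G_0=\begin{bmatrix}\theta^3/3&\theta^2/2\\\theta^2/2&\theta\end{bmatrix}.$$
Integration by parts shows that $(I+\lambda K)u=E^*f$ holds exactly when $p=p_u$ satisfies
$$p^{(4)}-\lambda\ddot p+\lambda p=0,\qquad f=\big[\lambda\dot p(\theta)-p^{(3)}(\theta),\ \ddot p(\theta)\big]^\top.$$
In that case, $f=\Lambda_\lambda[p(\theta),\dot p(\theta)]^\top$.

Let $\lambda>0$ and $\lambda\ne4$. Let $\alpha,\beta$ be the roots of $s^4-\lambda s^2+\lambda$ with positive real part, so that $\alpha^2+\beta^2=\lambda$ and $\alpha\beta=\sqrt\lambda$. The solutions with $p(0)=\dot p(0)=0$ are spanned by
$$\varphi(t)=\frac{\sinh\alpha t}{\alpha}-\frac{\sinh\beta t}{\beta}$$
and $\dot\varphi$. With $\varphi_k=\varphi^{(k)}(\theta)$, we obtain
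$$\Lambda_\lambda\begin{bmatrix}\varphi_0&\varphi_1\\\varphi_1&\varphi_2\end{bmatrix}=\begin{bmatrix}\lambda\varphi_1-\varphi_3&\lambda\varphi_0\\\varphi_2&\varphi_3\end{bmatrix}.$$
The matrix multiplying $\Lambda_\lambda$ is invertible, since a zero terminal state forces $f=0$ and hence $u=0$. Put
$$t_\alpha=\tanh\alpha\theta,\quad t_\beta=\tanh\beta\theta,\quad\varepsilon=\frac1{\cosh\alpha\theta\cosh\beta\theta},\quad D=\sqrt\lambda\,t_\alpha t_\beta-2(1-\varepsilon).$$
Solving for $\Lambda_\lambda$ gives
$$\Lambda_\lambda=\frac1D\begin{bmatrix}(\alpha^2-\beta^2)(\alpha t_\alpha-\beta t_\beta)&2\sqrt\lambda\,t_\alpha t_\beta-\lambda(1-\varepsilon)\\2\sqrt\lambda\,t_\alpha t_\beta-\lambda(1-\varepsilon)&(\alpha^2-\beta^2)(t_\beta/\beta-t_\alpha/\alpha)\end{bmatrix}.\tag{7}$$

Let $\kappa=\coth\theta$ and $z=[-\kappa,1]^\top$. As $\lambda\to\infty$, with $\alpha>\beta$, we have $\alpha\sim\sqrt\lambda$, $\beta\to1$, $t_\alpha\to1$, $\varepsilon\to0$, and $D\sim\sqrt\lambda/\kappa$. The $(1,1)$, $(1,2)$, and $(2,2)$ entries of (7) are therefore asymptotic to $\kappa\lambda$, $-\kappa\sqrt\lambda$, and $\sqrt\lambda$. Thus
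$$\lambda^{-1}\Lambda_\lambda\to\kappa e_1e_1^\top,\qquad\lambda^{-1/2}\Lambda_\lambda e_2\to z,\qquad\lambda^{1/2}G_\lambda\to e_2e_2^\top.\tag{8}$$

For $c\ne h$, define
$$S_{ch}=S_{hc}=\frac{h\Lambda_c-c\Lambda_h}{h-c}.$$
For fixed $c$ and $h\to\infty$, (8) yields
$$S_{ch}\to\Lambda_c-c\kappa e_1e_1^\top,\qquad h^{1/2}G_hS_{ch}\to e_2e_2^\top\Lambda_c.\tag{9}$$

## Appendix B. Block Rows of $Z$

In all our constructions, the edges with nonzero running weight form an acyclic graph. After reordering the players, $\mathbf G$ is then block triangular with diagonal blocks $G_{L_{ii}}$, so $\det\mathbf G>0$. Hence $\Delta$ has the sign of $\det Z$, where $Z=\mathbf G^{-1}+M\otimes\Gamma$.

For $y=(y_1,\dots,y_N)$ with $y_i\in\mathbb R^2$, put $f=\mathbf G^{-1}y$ and $y_0=0$. The block rows of $Z$ are
$$(Zy)_i=f_i+\sum_{j\in\mathcal N_i}\omega_{ij}\Gamma(y_i-y_j).\tag{10}$$
We need $f_i$ for three types of players.

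1. If player $j$ has no nonzero running weight, then $f_j=\Lambda_0y_j$.
2. If the only nonzero running weight of player $i$ is $\mu_{ij}=c$, where $j$ is the lead agent or a player of type 1, then
$$f_i=\Lambda_c(y_i-y_j)+\Lambda_0y_j.$$
3. If the only nonzero running weight of player $l$ is $\mu_{li}=h\ne c$, with $i,j,c$ as in type 2, then
$$f_l=\Lambda_h(y_l-y_i)+S_{ch}(y_i-y_j)+\Lambda_0y_j.$$

To verify these formulas, suppose that $\ell^\top L=\lambda\ell^\top$ with $\lambda\ge0$. Then (5) gives $\sum_m\ell_mf_m=\Lambda_\lambda\sum_m\ell_my_m$. Let $\delta_1,\dots,\delta_N$ be the standard basis of $\mathbb R^N$, and put $\delta_0=0$. The vectors
$$\delta_j,\qquad\delta_i-\delta_j,\qquad\ell=\delta_l-\delta_i-\frac c{h-c}(\delta_i-\delta_j)$$
satisfy the left eigenvector equation with $\lambda=0$, $c$, and $h$, respectively. The formulas follow from $\delta_i=(\delta_i-\delta_j)+\delta_j$ and $\delta_l=\ell+\frac h{h-c}(\delta_i-\delta_j)+\delta_j$.

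Below, all block variables but one are eliminated using their own block rows. Every pivot has positive determinant, so $\Delta$ has the sign of the determinant of the remaining $2\times2$ Schur complement $\Sigma$. Weights that are not listed are zero, and $\gamma_1,\gamma_2>0$.

## Appendix C. The Star, the Rings, and the 3-Chain

Let $\theta>\theta_*$, so that $\kappa\theta>2$. By (8),
$$c^{-1/2}e_2^\top\Lambda_cG_0e_2\to z^\top G_0e_2=\theta\Big(1-\frac{\kappa\theta}2\Big)<0\qquad(c\to\infty).$$
Fix $c>0$ such that
$$e_2^\top\Lambda_cG_0e_2<-1.\tag{11}$$

### The star

Take $\mu_{10}=c$, $\mu_{21}=h$, $\omega_{12}=b$, $\omega_{13}=a$, and $\omega_{31}=w$. The rows (10) are
$$\begin{aligned}&\Lambda_cy_1+b\Gamma(y_1-y_2)+a\Gamma(y_1-y_3),\\&\Lambda_h(y_2-y_1)+S_{ch}y_1,\\&\Lambda_0y_3+w\Gamma(y_3-y_1).\end{aligned}$$
Eliminating $y_2$ and $y_3$ with the pivots $\Lambda_h$ and $\Lambda_0+w\Gamma$ leaves
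$$\Sigma=Y+b\Gamma G_hS_{ch},\qquad Y=\Lambda_c+a(\Gamma^{-1}+wG_0)^{-1}\succ0.\tag{12}$$

By (11), we can fix $w>0$ with $e_2^\top\Lambda_c(\Gamma^{-1}+wG_0)e_2<0$. Since $aY^{-1}\to\Gamma^{-1}+wG_0$ as $a\to\infty$, we can next fix $a>0$ with $e_2^\top\Lambda_cY^{-1}e_2<0$. By (1), there is $\sigma>0$ with
$$\det(Y+\sigma e_2e_2^\top\Lambda_c)<0.\tag{13}$$
Put $b=\sigma\sqrt h/\gamma_2$. By (9), $\Sigma$ tends to the matrix in (13) as $h\to\infty$. Hence $\Delta<0$ for large $h$.

### The $n$-ring

Take $\mu_{10}=c$, $\mu_{21}=h$, $\omega_{1n}=b$, and $\omega_{i,i-1}=w$ for $3\le i\le n$. The rows are
$$\begin{aligned}&\Lambda_cy_1+b\Gamma(y_1-y_n),\\&\Lambda_h(y_2-y_1)+S_{ch}y_1,\\&\Lambda_0y_i+w\Gamma(y_i-y_{i-1}),\qquad3\le i\le n.\end{aligned}$$
Eliminating $y_2,\dots,y_n$ with the pivots $\Lambda_h$ and $\Lambda_0+w\Gamma$ leaves
$$\Sigma=\Lambda_c+b\Gamma\Big[I-\big(I+w^{-1}\Gamma^{-1}\Lambda_0\big)^{-(n-2)}(I-G_hS_{ch})\Big].$$

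This time, let $Y=\Lambda_c+a\Lambda_0\succ0$, where $a>0$ is an auxiliary parameter. Since $aY^{-1}\to G_0$ as $a\to\infty$, (11) and (1) provide $a,\sigma>0$ for which (13) holds. Put $b=\sigma\sqrt h/\gamma_2$ and $w=(n-2)b/a$. As $h\to\infty$, the bracket equals
$$(n-2)w^{-1}\Gamma^{-1}\Lambda_0+G_hS_{ch}+O(h^{-1}).$$
By (9), $\Sigma\to Y+\sigma e_2e_2^\top\Lambda_c$. Hence $\Delta<0$ for large $h$.

### The 3-chain

Take $\mu_{10}=c$, $\mu_{23}=h$, $\omega_{12}=\omega_{21}=w$, and $\omega_{32}=b$. The rows are
$$\begin{aligned}&\Lambda_cy_1+w\Gamma(y_1-y_2),\\&\Lambda_h(y_2-y_3)+\Lambda_0y_3+w\Gamma(y_2-y_1),\\&\Lambda_0y_3+b\Gamma(y_3-y_2).\end{aligned}$$
Eliminating $y_1$ and $y_3$ with the pivots $\Lambda_c+w\Gamma$ and $\Lambda_0+b\Gamma$ leaves
$$\Sigma=W+(\Lambda_h+b\Gamma)(I+bG_0\Gamma)^{-1},\qquad W=w\Gamma(\Lambda_c+w\Gamma)^{-1}\Lambda_c.$$

Since $W\to\Lambda_c$ as $w\to\infty$, (11) allows us to fix $w$ with $1+e_2^\top WG_0e_2<0$. Put $h=\sigma b/\kappa$ with $\sigma>0$. By (8),
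$$b^{-1}\Sigma\,(I+bG_0\Gamma)\to(I+WG_0)\Gamma+\sigma e_1e_1^\top\qquad(b\to\infty).$$
The determinant of this limit is
$$\det\big((I+WG_0)\Gamma\big)+\sigma\gamma_2\big(1+e_2^\top WG_0e_2\big).$$
Fix $\sigma$ so large that it is negative. As $\det(I+bG_0\Gamma)>0$, we obtain $\Delta<0$ for large $b$.

## Appendix D. The 4-Chain

Let $\theta>0$ be arbitrary. Take
$$\mu_{12}=k,\quad\mu_{32}=h,\quad\mu_{43}=c,\qquad\omega_{10}=\omega_{34}=a,\quad\omega_{21}=ws,\quad\omega_{23}=w.$$
Player 2 is of type 1, players 1 and 3 are of type 2, and player 4 is of type 3. Replace $y_1,y_3,y_4$ by $d_1=y_1-y_2$, $d_3=y_3-y_2$, and $d_4=y_4-y_3$. This change of variables has determinant one. The rows (10) become
$$\begin{aligned}&(\Lambda_k+a\Gamma)d_1+(\Lambda_0+a\Gamma)y_2,\\&\Lambda_0y_2-ws\Gamma d_1-w\Gamma d_3,\\&\Lambda_hd_3+\Lambda_0y_2-a\Gamma d_4,\\&\Lambda_cd_4+S_{ch}d_3+\Lambda_0y_2.\end{aligned}$$

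Eliminate $d_1$, $d_4$, and $d_3$ in this order. The pivots are $\Lambda_k+a\Gamma$, $\Lambda_c$, and
$$B=\Lambda_h+a\Gamma G_cS_{ch}.$$
For fixed $a$ and $c$, (8) and (9) give $G_hB\to I$ and $h^{-1/2}Be_2\to z$ as $h\to\infty$. In particular, $\det B>0$ for large $h$. The Schur complement is
$$\Sigma=\Lambda_0+w\Gamma(X_3+sX_1),\tag{14}$$
where
$$X_1=(\Lambda_k+a\Gamma)^{-1}(\Lambda_0+a\Gamma),\qquad X_3=B^{-1}(I+a\Gamma G_c)\Lambda_0.$$
We now fix the parameters one after another.

*Choice of $c$.* By (8),
$$c^{-1}e_2^\top\Gamma G_0\Lambda_c\Gamma^{-1}z\to\kappa\,(e_2^\top\Gamma G_0e_1)(e_1^\top\Gamma^{-1}z)=-\frac{\gamma_2\kappa^2\theta^2}{2\gamma_1}<0\qquad(c\to\infty).$$
Fix $c$ so that $e_2^\top\Gamma G_0\Lambda_c\Gamma^{-1}z<0$.

*Choice of $a$.* As $a\to\infty$, we have $(I+a\Gamma G_0)(I+a\Gamma G_c)^{-1}\to\Gamma G_0\Lambda_c\Gamma^{-1}$. Fix $a$ so that
$$e_2^\top(I+a\Gamma G_0)(I+a\Gamma G_c)^{-1}z<0.$$

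*Choice of $h$.* Since $h^{-1/2}Be_2\to z$, we can fix $h>c$ such that $\det B>0$ and
$$e_2^\top(\Lambda_0+a\Gamma)X_3^{-1}e_2=e_2^\top(I+a\Gamma G_0)(I+a\Gamma G_c)^{-1}Be_2<0.$$
Then $\det X_3>0$. By (1), there is $\sigma>0$ with
$$\det\big(X_3+\sigma e_2e_2^\top(\Lambda_0+a\Gamma)\big)<0.$$

*Choice of $k$ and $s$.* By (8),
$$\sqrt k\,X_1=(I+aG_k\Gamma)^{-1}\sqrt k\,G_k(\Lambda_0+a\Gamma)\to e_2e_2^\top(\Lambda_0+a\Gamma)\qquad(k\to\infty).$$
Put $s=\sigma\sqrt k$, and fix $k$ so large that $\det(X_3+sX_1)<0$.

*Choice of $w$.* By (14), $w^{-1}\Sigma\to\Gamma(X_3+sX_1)$ as $w\to\infty$. Hence $\Delta<0$ for large $w$.

## References

[1] H. B. Jond, "Distributed differential graphical game for control of double-integrator multi-agent systems with input delay," arXiv:2310.10392, 2023.

[2] D. Gu, "A differential game approach to formation control," *IEEE Trans. Control Syst. Technol.*, vol. 16, no. 1, pp. 85–93, 2008.

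[3] W. Lin, "Distributed UAV formation control using differential game approach," *Aerosp. Sci. Technol.*, vol. 35, pp. 54–62, 2014.

[4] W. Lin, C. Li, Z. Qu, and M. A. Simaan, "Distributed formation control with open-loop Nash strategy," *Automatica*, vol. 106, pp. 266–273, 2019.

[5] J. C. Engwerda, "On the open-loop Nash equilibrium in LQ-games," *J. Econ. Dyn. Control*, vol. 22, pp. 729–762, 1998.

[6] J. C. Engwerda, *LQ Dynamic Optimization and Differential Games*. Wiley, 2005.

[7] M. U. B. Niazi, A. B. Özgüler, and A. Yıldız, "Consensus as a Nash equilibrium of a dynamic game," arXiv:1701.01223, 2017.

[8] H. B. Jond and A. Yıldız, "Connected and automated vehicle platoon formation control via differential games," arXiv:2202.02602, 2022.

[9] Y. Feng, J.-P. Fouque, and T. Ichiba, "Linear-quadratic stochastic differential games on directed chain networks," arXiv:2003.08840, 2020.

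[10] M. U. B. Niazi and A. B. Özgüler, "A differential game model of opinion dynamics: Accord and discord as Nash equilibria," arXiv:1706.09741, 2017.

[11] R. N. Shorten and K. S. Narendra, "Necessary and sufficient conditions for the existence of a common quadratic Lyapunov function for a finite number of stable second order linear time-invariant systems," *Int. J. Adapt. Control Signal Process.*, vol. 16, pp. 709–728, 2002.

[12] L. Gurvits, R. Shorten, and O. Mason, "On the stability of switched positive linear systems," *IEEE Trans. Autom. Control*, vol. 52, no. 6, pp. 1099–1103, 2007.

[13] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.
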